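# Exact Delivery-Time Laws and a Sharp Transition for Persistent Molecular Transport in Dendritic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

For run-and-pause cargo on a dendritic tree whose segments are all long, Basnarkov (2026) found two transport regimes. The conditional mean first-passage time (CMFPT) to a target is linear in distance under anterograde bias, and nearly the same for all targets under retrograde bias. We remove the long-segment assumption. On every finite tree, the Laplace transform of the delivery time is a product along the soma-to-target path. Under anterograde bias this gives the linear law, with a bounded error per node of the path. Under retrograde bias it gives a target-independent time plus a linear term, with an explicit geometric error bound. We also bound the errors of the Gaussian and exponential approximations to the delivery time. We then consider binary trees with independent, identically distributed segment lengths, bounded away from zero and infinity, and with targets at distances of order $L$. Almost surely, and for all targets at once, the CMFPT is of order $L$, of order $L^2$, or exponential in $L$, according to whether the retrograde bias rate is below, equal to, or above the growth rate of the tree. On these trees the regime changes at a strictly positive retrograde bias.

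**Keywords:** mRNA transport; Persistent random walk; First-passage time; Dendritic trees; Branching processes

## 1 Introduction

Neurons make many synaptic proteins on site, from messenger RNA (mRNA) that motor proteins carry out of the soma along microtubules (Bressloff and Newby 2013). Tracked molecules move in runs of nearly constant speed. The runs are separated by pauses, after which the direction may be kept or reversed (Song et al. 2018). The time needed to reach a given synapse depends on these local rules and on how the dendrite branches.

Basnarkov (2026) modeled this motion by a Persistent Telegraph Process with Pauses (PTPP) on a tree with absorbing tips. The bias is measured by an inverse length $k$, which is positive when retrograde persistence dominates. His main result assumes $|k|\ell\gg1$ for every segment length $\ell$. For $k<0$, the CMFPT is then approximately proportional to the soma-to-target distance. For $k>0$, a quasi-stationary approximation makes it approximately independent of the target. That analysis concerns mean times, and it does not cover segments comparable to or shorter than $1/|k|$, which is about $11\,\mu$m for the parameters used there.

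Several related problems have been studied. Newby and Bressloff (2009) computed hitting probabilities and conditional mean times for an intermittent search on a dendritic tree. Jose et al. (2018) found a crossover between power-law and exponential mean escape times on regular trees. Bertoncini (2010) proved exponential limit laws for chains with a strong drift toward the root. The competition between bias and branching is classical for nearest-neighbor walks: Lyons (1990) located the recurrence threshold, and on Galton–Watson trees Lyons et al. (1996) and Peres and Zeitouni (2008) treated the ballistic and critical cases. These last results are not conditioned on the exit point. They do not control the CMFPT to each target, because most targets are reached with exponentially small probability.

In this paper we first obtain the delivery-time law on an arbitrary finite tree (Theorem 1). From it we prove both regimes without long segments, together with error bounds for the whole distribution (Theorems 2 and 3 and Proposition 1). The main result, Theorem 4, gives the phase diagram on random binary trees with segment lengths in a compact subinterval of $(0,\infty)$, simultaneously for all targets. If $h$ is the exponential growth rate of the tree, transport is linear for every $k<h$, including a range of retrograde biases. The target-independent regime occurs for $k>h$, and a third, quadratic regime occurs at $k=h$.

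Section 2 derives the exact relationships and states the asymptotic regimes. Section 3 evaluates them for measured parameters, and Section 4 concludes. The longer proofs are in the Supplementary Information.

## 2 Theoretical Model

### 2.1 PTPP model on a dendritic tree

A *tree* is a finite tree with positive segment lengths, rooted at the soma $o$. Every other node is either a branching point with at least two daughter segments or a tip. The tips are the absorbing targets.

We write $|x|$ for the distance of a point $x$ from $o$, and $y\succeq x$ if the path from $o$ to $y$ contains $x$. The same order is used for segments. A segment $e$ has length $\ell_e$ and begins at distance $x_e$ from $o$. For a target $s$, let $\mathcal P_s$ be the path from $o$ to $s$, let $l_s$ be its length, and let $\mathcal B_s$ be the set of its $n_s$ branching points.

The cargo runs at speed $v$ and pauses at rate $\lambda$. After a pause it keeps an anterograde direction with probability $\alpha\in(0,1)$ and a retrograde direction with probability $\beta\in(0,1)$. Pause durations are independent, with a common law that has mean $1/\mu$, Laplace transform $\phi(z)$, and some finite exponential moment. The original model has $\phi(z)=\mu/(\mu+z)$.

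The cargo starts at $o$. At $o$ and at each branching point, it chooses an incident segment uniformly and runs into it. We work with this process directly. In a coarse-grained description, this amounts to weighting the loop times at a node by their return probabilities, where Basnarkov (2026) takes their plain average.

Set
$$
A=\frac{(1-\alpha)\lambda}{v},\quad B=\frac{(1-\beta)\lambda}{v},\quad k=A-B,\quad \nu=\frac{1+\lambda/\mu}{v},\quad \kappa(z)=\frac{z+\lambda(1-\phi(z))}{v}.
$$
The single-segment slopes found by Basnarkov (2026) are
$$
S_{\rm ant}=\frac{\nu(A+B)}{|k|}\quad(k<0),\qquad S_{\rm ret}=\frac{\nu(A+B)}{k}-\frac k\mu\quad(k>0).
$$

Let $T$ be the absorption time. A subscript $s$ on $\mathbb P$, $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on absorption at $s$, so the CMFPT is $\gamma_s=\mathbb E_sT$. Positive constants $c,C$ may change from line to line. Except in Theorem 4 and its proof, they depend only on the kinetic parameters, the pause law and any bounds named in the hypotheses. They do not depend on the tree or the target.

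### 2.2 Relationships for the delivery-time law

Let $u_\pm(x)$ be the expectation of $e^{-z\times\text{exit time}}$ from a segment, multiplied by a number depending on the exit end, for a cargo that starts at $x$ in an anterograde ($+$) or retrograde ($-$) run. Conditioning on the first pause gives, for $z\ge0$,
$$
u_+'=\kappa u_++A\phi\,(u_+-u_-),\qquad u_-'=-\kappa u_-+B\phi\,(u_+-u_-).\tag{1}
$$
A prime denotes the spatial derivative away from the soma, and a dot the derivative toward it.

We reduce (1) to a scalar equation by invariant imbedding (Bellman and Wing 1975). For a cargo starting at $x$ in an anterograde run, let $R(x,z)$ be the Laplace transform of the first return time to $x$, on the event that the return precedes absorption. Put $Y=1-R$. Write $Y_e$ for its value at the proximal end of $e$. For a node $i$, write $Y_i$ for the sum of $Y_e$ over its daughters, and $Y(i^-)$ for the value at the distal end of its parent segment.

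Let $g_\pm$ be the transforms of the time to reach the proximal end of a segment before absorption. They solve (1), and $g_+=Rg_-$ by the strong Markov property. Differentiating this ratio gives
$$
\dot Y=F(z,Y):=2\kappa(1-Y)-\phi\,Y(k+BY).\tag{2}
$$
At a branching point of degree $d$, conditioning on the chosen segment gives $dR(i^-)=1+R(i^-)\sum_eR_e$, where the sum runs over the daughters. Since $d-\sum_eR_e=1+Y_i$,
$$
Y(i^-)=\frac{Y_i}{1+Y_i},\qquad Y=1\ \text{ at the tips}.\tag{3}
$$
Thus one sweep from the tips to the soma determines $Y$ everywhere.

**Theorem 1.** *On every tree, for every target $s$ and $z\ge0$,*
$$
\mathbb E\big[e^{-zT};\text{absorption at }s\big]=\frac1{Y_o(z)}\prod_{i\in\mathcal B_s}\frac1{1+Y_i(z)}\,\exp\Big(-\int_{\mathcal P_s}\Psi(x,z)\,dx\Big),\tag{4}
$$
*where $\Psi=\kappa+\phi\,(k+BY)$. Under $\mathbb P_s$, the variable $T-l_s/v$ is compound Poisson with positive jumps. The time $\Lambda$ of the last departure from the soma has transform $Y_o(0)/Y_o(z)$. It is independent of the pair formed by $T-\Lambda$ and the target.*

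*Proof.* Let $u_\pm(x)$ and $U_i$ be the left side of (4) for a start at $x$ and at node $i$, respectively. Put $J=u_+-Ru_-$. Equations (1) and (2) give $J'=\Psi J$. Also $J=1$ at $s$ and $J=0$ at the other tips.

At a branching point, the value of $u$ for every arriving direction is $U_i$. Hence
$$
dU_i=u_-(i^-)+\sum_e(J_e+R_eU_i),
$$
which is equivalent to $J(i^-)=\sum_eJ_e/(1+Y_i)$. At the soma, the same computation gives $Y_oU_o=\sum_eJ_e$. So $J$ vanishes off $\mathcal P_s$, and integrating along $\mathcal P_s$ gives (4).

Now divide (4) by its value at $z=0$. The exponent has density
$$
\Psi(x,z)-\Psi(x,0)=\frac zv+\frac{\alpha\lambda}{v}\big(1-\phi(z)\big)+B\big[R(x,0)-\phi(z)R(x,z)\big].\tag{5}
$$
The last two terms are integrals of $1-e^{-zt}$ against finite positive measures. Each node factor has the form $(d-\sum R_e(0))/(d-\sum R_e(z))$. This is the transform of a geometric sum, which is compound Poisson by the series for $-\ln(1-u)$.

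Finally, the excursions from $o$ are independent and identically distributed. The time $\Lambda$ is the total duration of those that precede the first absorbed excursion, which gives the last assertions. ∎

At $z=0$, formula (4) gives the absorption probabilities. For $z>0$, it gives the probability of delivery when the molecule degrades at rate $z$.

We will also use (4) for negative $z$. Suppose that, for all $z\in[-\epsilon,0]$, the function $\phi$ is analytic and (2)–(3) have a finite solution with $1+Y_i>0$ and $Y_o>0$. This solution is analytic in $z$. The Laplace transform of a positive measure is singular at its abscissa of convergence (Widder 1941, Chapter II). Therefore (4) and the probabilistic meaning of $R$ remain valid on $[-\epsilon,0]$. We call this the *continuation principle*. On a fixed tree it applies for all small $\epsilon$. Since the cumulants of $T$ under $\mathbb P_s$ are nonnegative, it yields
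$$
\operatorname{cum}_j(T)\le j!\,\epsilon^{-j}\ln\mathbb E_se^{\epsilon T},\qquad j\ge1.\tag{6}
$$

Basnarkov (2026) observed that a long segment is crossed faster, on average, against the bias than along it. The following identity explains this at every length.

**Corollary 1.** *Let $k>0$, and consider crossings of a segment of length $l$, conditioned not to return to the entry point. The retrograde crossing time has the law of the anterograde crossing time plus an independent sum of a Poisson$(kl)$ number of pauses.*

*Proof.* The unnormalized anterograde transform is $J(0)=\exp(-\int_0^l\Psi)$. By (1), $g_-'/g_-=-\kappa-\phi BY$. So the retrograde transform is $g_-(l)=e^{kl\phi}J(0)$. After normalization their ratio is $e^{-kl(1-\phi)}$. ∎

For diffusion, the two laws coincide (Berezhkovskii et al. 2006). Related asymmetries of run-and-tumble motion are studied by Sarmiento et al. (2025).

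### 2.3 Relationships for the CMFPTs

From now on, an omitted argument $z$ means $z=0$. Put $M=\partial_zY|_{z=0}\ge0$, with the same subscript conventions as for $Y$. Differentiating (4) gives
$$
\gamma_s=\tau+w_s,\qquad \tau=\mathbb E\Lambda=\frac{M_o}{Y_o},\qquad w_s=\int_{\mathcal P_s}\sigma\,dx+\sum_{i\in\mathcal B_s}\frac{M_i}{1+Y_i},\tag{7}
$$
where
$$
\sigma=\nu-\frac{k+BY}{\mu}+BM=\frac1v+\frac{\alpha\lambda/v+BR}{\mu}+BM.
$$
We call $\tau$ the *dwell time* and $w_s$ the *transit time*. Such a splitting is familiar for diffusion on networks (Hartich and Godec 2021). The dwell time is the same for all targets, and $w_s\ge l_s/v$.

Differentiating (2) and (3) gives $M=0$ at the tips and
$$
\dot M=q-(k+2BY)M,\qquad M(i^-)=\frac{M_i}{(1+Y_i)^2},\tag{8}
$$
where
$$
q=2\nu(1-Y)+\frac{Y(k+BY)}{\mu}=\frac{2R}{v}+\frac{A+(\alpha+\beta)\lambda R/v+BR^2}{\mu}.
$$
The second form shows that $A/\mu\le q\le2\nu$. The solution of (8) is
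$$
M(x)=\int_{y\succeq x}q(y)\,e^{-k(|y|-|x|)}\exp\Big(-2B\int_x^yY\Big)\prod_{i\in(x,y)}(1+Y_i)^{-2}\,dy.\tag{9}
$$
In particular, $M$ is bounded by the discounted length of the subtree:
$$
M(x)\le2\nu V(x),\qquad V(x):=\int_{y\succeq x}e^{-k(|y|-|x|)}\,dy.\tag{10}
$$

For $k\neq0$, the integral in (7) can be evaluated. Define
$$
H=\frac{M+2\nu/|k|}{Y}\quad(k<0),\qquad H=\frac{BM+2\nu A/k}{k+BY}\quad(k>0),
$$
and let $S$ be $S_{\rm ant}$ or $S_{\rm ret}$ accordingly. From $Y'=Y(k+BY)$ and (8),
$$
H'=BM+2\nu+\frac{2\nu B}{k}-\frac{k+BY}{\mu}\quad(k<0),\qquad H'=BM-\frac{2\nu B}{k}-\frac{BY}{\mu}\quad(k>0).
$$
In both cases $H'=\sigma-S$. Writing $[H]_e$ for the increment of $H$ along $e$, we obtain the exact relationship
$$
\gamma_s=\tau+S\,l_s+\sum_{e\subset\mathcal P_s}[H]_e+\sum_{i\in\mathcal B_s}\frac{M_i}{1+Y_i}.\tag{11}
$$

Finally, at $z=0$ equation (2) is linear in $1/Y$. For a segment $e$ ending at $i$,
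$$
\frac1{Y_e}=r(\ell_e)+\frac{e^{k\ell_e}}{Y_i},\qquad r(\ell):=e^{k\ell}+B\int_0^\ell e^{kt}\,dt,\tag{12}
$$
and the term containing $Y_i$ is absent if $i$ is a tip. These are the series and parallel laws for resistances $e^{kx_e}r(\ell_e)$ with grounded tips. Thus $1/Y_o$ is an effective resistance. By Thomson's principle (Lyons and Peres 2016, Chapter 2), every unit flow $I$ from the soma to the tips satisfies
$$
\frac1{Y_o}\le\sum_ee^{kx_e}r(\ell_e)I_e^2.\tag{13}
$$

### 2.4 Asymptotic regimes

The results of this subsection are proved in the Supplementary Information.

#### 2.4.1 Retrograde dominance regime

Put $G=\sum_se^{-kl_s}$, where the sum runs over all targets.

**Theorem 2.** *Let $k>0$.*

*(i) On every tree,*
$$
|\gamma_s-\tau-S_{\rm ret}l_s|\le C\sum_{i\in\{o\}\cup\mathcal B_s}\big(1+V(i)\big).
$$
*If $G\le1/3$, then also $\tau\ge c/G$.*

*(ii) Suppose every node has at most $b$ daughters and every nonterminal segment has length at least $\ell_-$, where $k\ell_->\ln b$. Then*
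$$
|\gamma_s-\tau-S_{\rm ret}l_s|\le C(1+n_s),\qquad \tau\le C/G.
$$

Whenever the dwell time is large and dominates the transit times, it determines the whole distribution. Let $d_W$ denote the Wasserstein-1 distance.

**Proposition 1.** *On every tree, for every $k$ and every target $s$,*
$$
d_W\big(\mathbb P_s(T/\tau\in\cdot),\ \mathrm{Exp}(1)\big)\le C\,\frac{1+\max_{s'}w_{s'}}{\tau}.
$$

On a tree with $N$ targets and $k>0$, we have $V(i)\le N/k$ and $1+n_s\le N$. If $G\le1/3$, both $|\gamma_s/\tau-1|$ and the distance in Proposition 1 are therefore at most $CG(N^2+\max_sl_s)$. This bound does not involve the individual segment lengths.

#### 2.4.2 Anterograde dominance and weak retrograde bias

Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Assume either*

*(a) $k<0$, with no condition on the tree, or*

*(b) $k\ge0$, and all segments have length at most $\ell_+$, where $k\ell_+<\ln2$.*

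*Then $\tau\le C$ and $l_s/v\le\gamma_s\le C(1+l_s+n_s)$. Moreover $\operatorname{Var}_sT\le C(1+l_s+n_s)$, and*
$$
\sup_t\Big|\mathbb P_s\Big(\frac{T-\gamma_s}{\sqrt{\operatorname{Var}_sT}}\le t\Big)-\Phi(t)\Big|\le C\,\frac{1+l_s+n_s}{l_s^{3/2}}.
$$
*In case (a), in addition, $|\gamma_s-S_{\rm ant}l_s|\le C(1+n_s)$.*

In the original long-segment limit, the error can be reduced to $o(1)$, even when $\tau$ is exponentially large.

**Corollary 2.** *Let $k\ne0$, fix the branching pattern, and let all segment lengths tend to infinity. If the branching point $i$ has $m_i$ daughters, then*
$$
\gamma_s=\tau+S\,l_s+\delta_0+\sum_{i\in\mathcal B_s}\delta(m_i)+o(1),\qquad 
\delta(m)=\frac{2\nu}{k^2}\times\begin{cases}mA-B,&k>0,\\ B/m-A,&k<0,\end{cases}
$$
*where $\delta_0$ depends only on the kinetic parameters.*

#### 2.4.3 The transition between the regimes

Theorems 2(ii) and 3(b) leave open the trees that mix short and long segments. To treat these, consider an infinite random arbor. The soma carries one segment, called the trunk, and every segment splits into two. The lengths are independent and identically distributed in $[\ell_-,\ell_+]\subset(0,\infty)$. We write $\mathbf P,\mathbf E$ for probability and expectation over the arbor. Its growth rate $h>0$ is defined by
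$$
2\,\mathbf Ee^{-h\ell}=1.
$$

Fix $\chi\ge1$. An *$L$-pruning* is a finite tree obtained by cutting every infinite path from the soma once, at a distance in $[L,\chi L]$. The cut points are the targets, and a cut at a branching point removes both daughters. The pruning may depend on the arbor in any way. The notation $X\asymp X'$ means $cX'\le X\le CX'$.

**Theorem 4.** *Fix the kinetic parameters, the pause law and $\chi$. For almost every arbor there are constants $c,C,L_0$ such that the following hold for every $L\ge L_0$, every $L$-pruning and every target $s$.*

*(i) If $k<h$, then*
$$
\tau\asymp1,\qquad \gamma_s\asymp w_s\asymp L,\qquad \operatorname{Var}_sT\le CL^{2-\eta},
$$
*with a nonrandom $\eta>0$. In particular, $T/\gamma_s\to1$ in $\mathbb P_s$-probability, uniformly in $s$.*

*(ii) If $k=h$, then*
$$
\gamma_s\asymp\tau\asymp w_s\asymp L^2,\qquad \operatorname{Var}_sT\ge cL^4.
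$$

*(iii) If $k>h$, then*
$$
w_s\asymp L,\qquad ce^{(k-h)L}\le\tau\le Ce^{(k-h)\chi L}.
$$
*Both $|\gamma_s/\tau-1|$ and $d_W\big(\mathbb P_s(T/\tau\in\cdot),\mathrm{Exp}(1)\big)$ are at most $CLe^{-(k-h)L}$.*

If all segments have the same length $\ell$, then $h=(\ln2)/\ell$. Part (ii) then shows that Theorem 2(ii) with $b=2$ and Theorem 3(b) both fail at $k\ell=\ln2$. The constant $\ln2$ is therefore optimal in both.

## 3 Numerical examples

We use the values that Basnarkov (2026) takes from Song et al. (2018): $\lambda=4.4\,\mathrm s^{-1}$, $\mu=12.5\,\mathrm s^{-1}$, $v=1\,\mu\mathrm m/\mathrm s$ and $(\alpha,\beta)=(0.51,0.53)$. They give $k=0.088\,\mu\mathrm m^{-1}$. Exchanging $\alpha$ and $\beta$ gives the anterograde case.

Both slopes are close to $64.9\,\mathrm s/\mu\mathrm m$. By Corollary 2, each bifurcation between long segments adds about $784$ s to the transit time under retrograde bias. Under anterograde bias it removes about $346$ s.

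For the retrograde parameters, the regime in Theorem 4 is decided by comparing $2\,\mathbf Ee^{-k\ell}$ with $1$.

| Segment lengths | $2\,\mathbf Ee^{-k\ell}$ | CMFPT as $L\to\infty$ |
|---|---|---|
| all $5\,\mu$m | 1.288 | linear |
| all $(\ln2)/k\approx7.88\,\mu$m | 1 | quadratic |
| all $8\,\mu$m | 0.989 | exponential, asymptotically equal for all targets |
| uniform on $[1,15]\,\mu$m | 1.053 | linear |

The last two arbors have the same mean segment length but lie in different regimes. By Jensen's inequality, variability of the lengths around a fixed mean raises $h$ above its value for constant lengths, and so favors linear transport.

## 4 Conclusions

One scalar recursion determines the delivery-time law for every target of a dendritic tree. It splits each CMFPT exactly into a common dwell time and a sum along the path, and it gives both transport regimes without long segments.

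On the random arbors of Theorem 4, the regime is set by the balance between bias and branching. Frequent branching can overcome a retrograde bias, so that the CMFPT to every target is linear in distance, even for targets that are rarely reached.

Theorem 4 gives orders of magnitude and assumes independent, bounded segment lengths. We have not identified the limiting distribution at $k=h$. All results assume uniform choices at the nodes and certain absorption at the tips.

---

# Supplementary Information

Section A proves the results for deterministic trees. Section B proves Theorem 4.

## A Deterministic trees

### A.1 Proof of Theorem 2

*Part (i).* For $k>0$ we have $0\le H\le C(1+M)$. At every segment end adjacent to a node $i$, equations (8) and (10) give $M\le M_i\le2\nu V(i)$. At the tips $M=0$. The first bound now follows from (11).

Let $G_e$ be the sum of $e^{-kl_s}$ over the targets whose path contains $e$. Since $\dot Y\le-kY$ and $Y(i^-)\le Y_i$, induction from the tips gives
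$$
Y(x)\le e^{k|x|}G_e\quad(x\in e),\qquad Y_i\le e^{k|i|}G_e\quad(e\text{ ends at }i),\qquad Y_o\le G.
$$
Suppose $G\le1/3$. Then every target is farther than $1/k$ from the soma. Follow a path from the soma for a distance $1/k$, entering at each branching point a daughter with the smallest $G_e$. On this path $Y\le1$, and at its $j$th branching point $Y_i\le2^{1-j}$. Restricting (9) to the path gives
$$
M_o\ge\frac{A}{\mu k}\exp(-1-2B/k-4).
$$
Hence $\tau=M_o/Y_o\ge c/G$.

*Part (ii).* Put $\vartheta=be^{-k\ell_-}<1$. Let $V_e$ be the discounted length of the subtree that begins with $e$. A terminal segment has $V_e\le1/k$. Any other has $V_e\le1/k+\vartheta\max_fV_f$, with the maximum over its daughters. Thus $V(i)\le b/(k(1-\vartheta))$ at every node. This gives the first bound, and also $M_o\le C$.

Apply (13) to the unit flow $G_e/G$. Since $r(\ell)\le(A/k)e^{k\ell}$,
$$
\frac1{Y_o}\le\frac{A}{kG^2}\sum_e\mathcal E_e,\qquad \mathcal E_e:=e^{k(x_e+\ell_e)}G_e^2.
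$$
The terminal segments contribute exactly $G$ to the sum. For a nonterminal segment, the Cauchy–Schwarz inequality gives $\mathcal E_e\le b\sum_fe^{-k\ell_f}\mathcal E_f$, with the sum over its daughters. The total $\Sigma$ over nonterminal segments therefore satisfies $\Sigma\le\vartheta\Sigma+bG$. Hence $1/Y_o\le C/G$. ∎

### A.2 Proof of Proposition 1

Let $Q=-\partial_z^2Y|_{z=0}\ge0$. Differentiating (2) and (3) twice gives
$$
\dot Q+(k+2BY)Q=2BM^2-F_{zz}-2F_{zY}M\le C(1+M^2),
$$
$$
Q(i^-)=\frac{Q_i}{(1+Y_i)^2}+\frac{2M_i^2}{(1+Y_i)^3}.
$$
Let $w^*(x)$ be the maximum, over targets $s\succeq x$, of the part of $w_s$ in (7) that lies beyond $x$. We claim that
$$
\Delta:=C_2(1+w^*)M-Q\ge0
$$
for a sufficiently large constant $C_2\ge2$.

At the tips $\Delta=0$. Along a segment $\dot w^*=\sigma\ge BM$, so
$$
\dot\Delta+(k+2BY)\Delta\ge C_2\big(A/\mu+BM^2\big)-C(1+M^2)\ge0.
$$
At a branching point $w^*(i^-)=\max_ew_e^*+M_i/(1+Y_i)$. If the claim holds for the daughters, then
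$$
Q(i^-)\le M(i^-)\Big[C_2\big(1+\max_ew^*_e\big)+\frac{2M_i}{1+Y_i}\Big]\le C_2\big(1+w^*(i^-)\big)M(i^-).
$$
This proves the claim. In particular, $Q_o\le C_2(1+\max_sw_s)M_o$.

For a nonnegative variable $X$, its equilibrium law has density $\mathbb P(X>t)/\mathbb EX$. Suppose $X$ has mean one and finite variance, and $X^{\rm eq}$ has its equilibrium law. Peköz and Röllin (2011, Theorem 2.1) proved that $d_W(X,\mathrm{Exp}(1))\le2\,\mathbb E|X^{\rm eq}-X|$ for every coupling.

By Theorem 1, the equilibrium law of $\Lambda$ has transform
$$
\frac{1-Y_o(0)/Y_o(z)}{z\tau}=\frac{Y_o(0)}{Y_o(z)}\cdot\frac{Y_o(z)-Y_o(0)}{zM_o}.
$$
The last factor is the transform of the equilibrium law of a returning excursion, and that law has mean $Q_o/(2M_o)$. So $\Lambda^{\rm eq}$ can be realized as $\Lambda$ plus a nonnegative variable with this mean. It follows that
$$
d_W(\Lambda/\tau,\mathrm{Exp}(1))\le\frac{Q_o}{M_o\tau}.
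$$
The law of $\Lambda$ is unchanged under $\mathbb P_s$, and $\mathbb E_s|T-\Lambda|=w_s$. The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 3

We first show that $Y\ge y_0$ everywhere, for a constant $y_0>0$.

In case (a), take $y_0=\min(1/2,|k|/B)$. The equation $\dot Y=Y(|k|-BY)$ preserves the bound. So does (3), because $2y_0/(1+2y_0)\ge y_0$.

In case (b), equation (12) gives $1/Y_e\le r(\ell_+)+\frac12e^{k\ell_+}\max_f1/Y_f$, with the maximum over the daughters. The same bound holds at interior points. So we may take $y_0=(1-e^{k\ell_+}/2)/r(\ell_+)$.

Choose $\epsilon>0$ such that, for $z\in[-\epsilon,0]$, the function $\phi$ is analytic and $|F(z,u)-F(0,u)|\le By_0^2/4$ for all $u\in[0,1]$. We claim that
$$
\tfrac12Y(x,0)\le Y(x,z)\le1,\qquad -\epsilon\le z\le0.\tag{S1}
$$
The upper bound is preserved along segments because $F(z,1)=-A\phi<0$, and it is preserved by (3). For the lower bound, $\underline Y=Y(\cdot,0)/2$ satisfies
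$$
\dot{\underline Y}=F(0,\underline Y)-B\underline Y^2\le F(z,\underline Y),
$$
so it is a subsolution of (2). The map $u\mapsto u/(1+u)$ is increasing and concave and vanishes at zero, so the lower bound also passes through (3). This proves (S1), and the continuation principle applies.

The function $z\mapsto Y(x,z)$ is concave, so $Y(x,-\epsilon)\le Y-\epsilon M$. With (S1) this gives $M\le Y/(2\epsilon)$. Hence $\tau$ and all the terms $M_i/(1+Y_i)$ are bounded. In case (a), $H$ is bounded too, and (11) gives $|\gamma_s-S_{\rm ant}l_s|\le C(1+n_s)$.

In both cases, (4) and (S1) give
$$
\ln\mathbb E_se^{\epsilon T}\le(1+n_s)\ln2+Cl_s.
$$
By (6), the first three cumulants are at most $C(1+l_s+n_s)$. The middle term of (5) gives $\operatorname{Var}_sT\ge\alpha\lambda l_s/(v\mu^2)$. For a compound Poisson variable with positive jumps, the Kolmogorov distance between its standardization and the normal law is at most an absolute constant times $\operatorname{cum}_3/\operatorname{cum}_2^{3/2}$ (Michel 1993). This gives the stated bound. ∎

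### A.4 Proof of Corollary 2

Along a segment, $1/Y$ and $M$ solve linear equations, and the coefficient $k+2BY$ in (8) tends to $|k|$ with distance from the distal end. Induction from the tips therefore gives
$$
(Y_e,M_e)\to(Y_*,M_*)=\begin{cases}(0,\ 2\nu/k),&k>0,\\ \big(|k|/B,\ 2\nu A/(B|k|)\big),&k<0.\end{cases}
$$
Regard $H$ as a function of $(Y,M)$. In (11), the two ends of the path contribute $\delta_0=H(1,0)-H(Y_*,M_*)$ in the limit. A branching point with $m$ daughters contributes
$$
H\Big(\frac{mY_*}{1+mY_*},\frac{mM_*}{(1+mY_*)^2}\Big)-H(Y_*,M_*)+\frac{mM_*}{1+mY_*}.
$$
For $k>0$ this equals $[(m-1)B/k+m]M_*$. For $k<0$ it equals $(2\nu/|k|)[1-(m-1)/(mY_*)]$. Both expressions simplify to $\delta(m)$. ∎

## B Random arbors

In this section $c$ and $C$ may depend on the infinite arbor, but not on $L$, the pruning or the target. The daughters of a segment $e$ are $e1$ and $e2$. A *path* $e_1,\dots,e_n$ starts with the trunk, and $e_j'$ is the sibling of $e_j$. Every path in an $L$-pruning has $n\le CL$.

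For $k\le0$, the upper bounds in Theorem 4(i) follow from Theorem 3. For every $k$ we have $w_s\ge L/v$. Restricting (9) to the trunk also gives
$$
\tau\ge M_o\ge c.\tag{S2}
$$
We may therefore assume $k>0$ from now on.

### B.1 Growth of the arbor

**Lemma S1.** *Let $X_e\ge0$ be a fixed measurable function of the lengths in the infinite subtree that begins with $e$.*

*(a) If $X$ has a finite exponential moment, then almost surely $X_{e_n}+\sum_{j=2}^nX_{e_j'}\le Cn$ for all $n$ and all paths.*

*(b) If $X>0$ almost surely, then almost surely $\sum_{j=2}^nX_{e_j'}\ge cn$ for all large $n$ and all paths.*

*Proof.* For a fixed path, the variables involved are independent copies of $X$. In (a), the probability of failure is at most $(e^{-tC}\mathbf Ee^{tX})^n$, which is at most $4^{-n}$ for suitable $t$ and $C$. In (b), the probability that the sum is at most $(n-1)/t$ is at most $(\mathbf Ee^{1-tX})^{n-1}$, which is at most $4^{1-n}$ for large $t$. There are $2^{n-1}$ paths, so the Borel–Cantelli lemma applies. In (a), enlarge $C$ to cover the finitely many remaining $n$. ∎

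Let $\mathcal N_e(t)$ be the number of points of the infinite subtree beginning with $e$ that lie at distance $t>0$ from its start. The next lemma uses the martingale of Nerman (1981).

**Lemma S2.** *There are almost surely positive and finite functions $\xi_e,\xi_e^-,\xi_e^+$ of the subtree beginning with $e$, with $\xi_e^+\ge1$, such that almost surely:*

*(a) $\xi_e=e^{-h\ell_e}(\xi_{e1}+\xi_{e2})$;*

*(b) $\frac12\xi_e^-e^{ht}\le\mathcal N_e(t)\le\frac12e^{h\ell_+}\xi_e^+e^{ht}$ for all $t>0$;*

*(c) $\sum_{j\le n}\xi^+_{e_j}\le Cn$ for all paths;*

*(d) $\sum_{e:\,x_e\le t}e^{(k-2h)x_e}\xi_e^2\le C\big(1+\int_0^te^{(k-h)u}du\big)$ for all $t\ge0$.*

*Proof.* Let $\xi^{(n)}$ be the sum of $e^{-hx_e}$ over the segments with $n$ ancestors. This is a martingale with $\xi^{(0)}=1$. Also $\xi^{(n+1)}=e^{-h\ell}(\xi_1^{(n)}+\xi_2^{(n)})$, where the three variables on the right are independent.

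Put $a_0=e^{-h\ell_-}$ and $K_0=2/(1-a_0)$. We show by induction that
$$
\mathbf Ee^{t\xi^{(n)}}\le e^{t+K_0t^2},\qquad 0\le t\le1/K_0.
$$
Set $u=t+K_0a_0t^2\le2t$. The induction hypothesis bounds $\mathbf Ee^{t\xi^{(n+1)}}$ by $\mathbf E\exp(2e^{-h\ell}u)$. The variable $2e^{-h\ell}$ lies in $[0,2]$ and has mean one. Hoeffding's lemma therefore gives the bound $e^{u+u^2/2}\le e^{t+K_0t^2}$.

So $\xi=\lim\xi^{(n)}$ has mean one and a finite exponential moment, and it satisfies (a). The probability $p=\mathbf P(\xi=0)$ satisfies $p=p^2$ and $p<1$. Thus $\xi>0$ almost surely.

For $t>0$, let $\mathcal C_t$ be the set of segments with $x_e\ge t$ whose parent begins before $t$. Let $\mathcal C_0$ consist of the trunk. On $\mathcal C_t$ we have $t\le x_e<t+\ell_+$. Let $\mathcal F_t$ be generated by the lengths of the segments beginning before $t$. Given $\mathcal F_t$, the subtrees beginning in $\mathcal C_t$ are independent copies of the arbor. By (a),
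$$
\mathcal M_t:=\sum_{e\in\mathcal C_t}e^{-hx_e}=\mathbf E[\xi\mid\mathcal F_t].
$$
Put $\xi^+=\sup_t\mathcal M_t$ and $\xi^-=\inf_t\mathcal M_t$. By Doob's inequality, $\xi^+$ has a finite exponential moment. Since $\mathcal M_t\to\xi>0$ and $\mathcal M_t\ge e^{-h(t+\ell_+)}$, we have $\xi^->0$. The identity $\mathcal N(t)=|\mathcal C_t|/2$ gives (b).

Next, $\xi_e^+\le1+a_0(\xi_{e1}^++\xi_{e2}^+)$. Summing along a path gives
$$
(1-a_0)\sum_{j\le n}\xi^+_{e_j}\le n+\xi^+_{e_n}+\sum_{j=2}^n\xi^+_{e_j'},
$$
and (c) follows from Lemma S1(a).

Finally, let $\Xi_t=\sum_{e\in\mathcal C_t}e^{-hx_e}\xi_e^2$. Conditional independence gives
$$
\mathbf E\big(\Xi_t-\mathcal M_t\mathbf E\xi^2\big)^2\le e^{-ht}\,\mathbf E\xi^4.
$$
This is summable along $t=j\ell_-$, so $\sup_j\Xi_{j\ell_-}<\infty$ almost surely. Every segment belongs to some $\mathcal C_{j\ell_-}$. Hence the sum in (d) is at most $C\sum_{j\ell_-\le t}e^{(k-h)j\ell_-}$, which proves (d). ∎

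### B.2 Escape probabilities

Fix an $L$-pruning and a segment $e$ in it. By Lemma S2(a), $I_f=e^{-h(x_f-x_e)}\xi_f/\xi_e$ is a unit flow on the pruned subtree that begins with $e$. Applying (13) to this subtree gives
$$
\frac1{Y_e}\le\frac{r(\ell_+)}{\xi_e^2}\sum_{f\succeq e,\ x_f\le\chi L}e^{(k-2h)(x_f-x_e)}\xi_f^2.\tag{S3}
$$

For the opposite bound, suppose $x_e<L$. For $t<L-x_e$, let $\Sigma(t)$ be the sum of $Y$ over the $\mathcal N_e(t)$ points at distance $t$ from the start of $e$. Between branchings,
$$
\Sigma'\ge k\Sigma+B\Sigma^2/\mathcal N_e
$$
by the Cauchy–Schwarz inequality. At branchings $\Sigma$ jumps upward, by (3). So $e^{kt}/\Sigma(t)$ has derivative at most $-Be^{kt}/\mathcal N_e(t)$ and jumps only downward. Integrating and using Lemma S2(b), we obtain a bound of Nash-Williams type:
$$
\frac1{Y_e}\ge\frac{c}{\xi_e^+}\int_0^{L-x_e}e^{(k-h)t}\,dt.\tag{S4}
$$
At the soma, (S3), (S4) and Lemma S2(d) give
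$$
c\int_0^Le^{(k-h)t}dt\le\frac1{Y_o}\le C\int_0^{\chi L}e^{(k-h)t}dt.\tag{S5}
$$

### B.3 The cases $k>h$ and $k=h$

Put $\Theta=\int_0^{\chi L}e^{(h-k)t}dt$. By (10) and Lemma S2(b), $M\le C\xi_e^+\Theta$ on $e$ and at its distal node. Formula (7) and Lemma S2(c) then give
$$
M_o\le C\Theta,\qquad w_s\le CL\Theta.\tag{S6}
$$

If $k>h$, then $\Theta$ is bounded. Part (iii) follows from (S2), (S5), (S6) and Proposition 1.

Now let $k=h$. Then (S5) and (S6) give $1/Y_o\asymp L$ and $\tau,w_s\le CL^2$. It remains to prove the lower bounds.

By (S4), $Y_e\le C\xi_e^+/L$ whenever $x_e\le3L/4$. Since $Y'\le AY$, we have $Y\le CY_e$ throughout $e$. At its distal branching point, $Y_i\le3Y(i^-)\le CY_e$. By Lemma S2(c), the quantity $\int Y+\sum_iY_i$ is therefore bounded along every path up to distance $3L/4$. Inserting this in (9) gives, for $x_e\le L/2$,
$$
M_e\ge c\int_0^{L/4}e^{-ht}\mathcal N_e(t)\,dt\ge cL\xi_e^-.
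$$
For the trunk, this yields $\tau\ge cL^2$.

For the path to $s$, put $n=\lfloor L/(2\ell_+)\rfloor$. The node terms in (7) and Lemma S1(b) give
$$
w_s\ge\frac13\sum_{j=2}^nM_{e_j'}\ge cL\sum_{j=2}^n\xi^-_{e_j'}\ge cL^2.
$$
Finally, Theorem 1 gives $\operatorname{Var}_sT\ge\operatorname{Var}\Lambda=\tau^2+Q_o/Y_o\ge\tau^2$. This proves part (ii).

### B.4 The case $0<k<h$

Here the arbor may contain regions from which escape is very unlikely, so the proof of Theorem 3 does not apply. We correct the subsolution used there and show that the correction is small along every path.

Define $\bar Y_e$ by letting $1/\bar Y_e$ be the right side of (S3), with the sum extended over the whole infinite subtree. By Lemma S2(d), $\bar Y_e>0$ almost surely. It depends only on that subtree, and $Y_e\ge\bar Y_e$ in every pruning that contains $e$.

**Step 1: a corrected subsolution.** For $0\le\ell\le\ell_+$, let $\Gamma_z^\ell(u)$ be the solution of (2) after a distance $\ell$, started from $u/(1+u)$. At $z=0$,
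$$
\Gamma_0^\ell(u)=\frac{u}{e^{k\ell}+r(\ell)u}.
$$
By compactness, there are nonrandom constants $u_*\in(0,1/2]$, $z_*>0$ and $C_1$ with the following properties for $u\in[-u_*,2]$ and $|z|\le z_*$.

- The function $\phi$ is analytic, and $\Gamma_z^\ell(u)$ exists and is $C_1$-Lipschitz in each of $u$ and $z$.
- The solution of (2) started from $1$ exists up to distance $\ell_+$ and is $C_1$-Lipschitz in $z$.
- For $\ell\in[\ell_-,\ell_+]$, we have $0<\partial_u\Gamma_0^\ell\le a$ with a nonrandom $a<1$.

The last property holds for small $u_*$ because $k\ell_->0$.

Let $K\ge C_1r(\ell_+)$ be a nonrandom constant, to be chosen in Step 2. Put $Z_e=0$ on the terminal segments of the pruning, and otherwise
$$
Z_e=\max\Big\{0,\ C_1-\tfrac12KY_e^2+a(Z_{e1}+Z_{e2})\Big\}.\tag{S7}
$$
Suppose that $0\le\epsilon\le\min\{z_*,1/(2K)\}$ and $2\epsilon\max_eZ_e\le u_*$. We claim that (2)–(3) can be solved at $z=-\epsilon$, with
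$$
(1-K\epsilon)Y_e-\epsilon Z_e\le Y_e(-\epsilon)\le1.\tag{S8}
$$

The upper bound follows as in (S1). On a terminal segment, the lower bound follows from $Y_e\ge1/r(\ell_+)$ and the choice of $K$.

For any other segment, put $\theta=K\epsilon\le1/2$ and $u=Y_{e1}+Y_{e2}$. By induction,
$$
Y_{e1}(-\epsilon)+Y_{e2}(-\epsilon)\ge(1-\theta)u-\epsilon(Z_{e1}+Z_{e2})\ge-u_*.
$$
Since $r\ge1$,
$$
\Gamma_0^{\ell_e}\big((1-\theta)u\big)=\frac{(1-\theta)Y_e}{1-\theta r(\ell_e)Y_e}\ge(1-\theta)Y_e+\tfrac12\theta Y_e^2.
$$
The properties of $\Gamma$ now give
$$
Y_e(-\epsilon)\ge(1-K\epsilon)Y_e-\epsilon\Big[C_1-\tfrac12KY_e^2+a(Z_{e1}+Z_{e2})\Big],
$$
which implies (S8).

**Step 2: the size of the correction.** We count connected sets, as in arguments for anchored expansion (Chen and Peres 2004). A *cluster at $e$* is a finite set $U$ of segments, consisting of $e$ and some of its descendants, that contains the parent of each of its members other than $e$. Its boundary $\partial U$ consists of the $|U|+1$ segments outside $U$ whose parent is in $U$. There are at most $4^n$ clusters of size $n$ at $e$.

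Put $c_1=1/(e^{k\ell_+}+2r(\ell_+))$ and $\zeta=2C_1/(Kc_1^2)$. Call a cluster *poor* if
$$
\sum_{f\in\partial U}\bar Y_f^2<\zeta|U|.
$$
For a fixed cluster, the summands are independent, identically distributed and positive. So a cluster of size $n$ is poor with probability at most $\big(\mathbf Ee^{1-\bar Y^2/\zeta}\big)^n$. Fix $K$ so large that this is at most $8^{-n}$.

Let $D_e$ be the largest size of a poor cluster at $e$, or zero if there is none. It depends only on the infinite subtree beginning with $e$, and $\mathbf P(D_e\ge n)\le2^{1-n}$.

Suppose $Z_e>0$, and let $U$ be the largest cluster at $e$ on which $Z>0$. Its members are nonterminal, so $\partial U$ lies in the pruning. Summing (S7) over $U$ gives
$$
0<Z_e+(1-a)\sum_{f\in U\setminus\{e\}}Z_f=C_1|U|-\tfrac12K\sum_{f\in U}Y_f^2.
$$
By (12), $Y_f\ge c_1(Y_{f1}+Y_{f2})$ for $f\in U$. Therefore
$$
\sum_{f\in\partial U}\bar Y_f^2\le c_1^{-2}\sum_{f\in U}Y_f^2<\zeta|U|.
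$$
So $U$ is poor, and $|U|\le D_e$.

Choose $\eta\in(0,1)$ with $2a^{1/\eta}<1$. Let $j(f)$ be the number of generations from $e$ to $f$. Iterating (S7) and applying Hölder's inequality gives
$$
Z_e\le C_1\sum_{f\in U}a^{j(f)}\le C_1|U|^{1-\eta}\Big(\sum_{j\ge0}2^ja^{j/\eta}\Big)^{\eta}\le CD_e^{1-\eta}.\tag{S9}
$$

**Step 3: all targets at once.** Apply Lemma S1(a) to $D$. With (S9), it gives $\max_eZ_e\le CL^{1-\eta}$ in every $L$-pruning. It also gives $\sum_jZ_{e_j'}\le CL$ along the path $e_1,\dots,e_n$ to every target. By (S7) and $Z_{e_n}=0$,
$$
(1-a)\sum_jZ_{e_j}\le C_1n+\sum_jZ_{e_j'}\le CL.
$$

Thus (S8) holds for $0\le\epsilon\le\epsilon_L:=cL^{\eta-1}$. On the trunk, $Y_o\ge\bar Y_{e_1}$ and $Z_{e_1}\le CD_{e_1}$, and these bounds do not depend on $L$. Hence, for large $L$,
$$
Y_o(-\epsilon)\ge(1-C\epsilon)Y_o\ge\tfrac12Y_o.
$$
The continuation principle applies, and letting $\epsilon\downarrow0$ gives $\tau\le C$.

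For a segment $e$ ending at a branching point $i$, inequality (S8) gives
$$
0\le Y_i(0)-Y_i(-\epsilon)\le\epsilon\,(2K+Z_{e1}+Z_{e2}),\qquad 1+Y_i(-\epsilon)\ge\tfrac12.
$$
By the Lipschitz bounds of Step 1, the factors of $e$ and $i$ in (4) together contribute at most $C\epsilon(1+Z_{e1}+Z_{e2})$ to $\ln\mathbb E_se^{\epsilon T}$. The soma and the terminal segment contribute at most $C\epsilon$. Summing along the path gives
$$
\ln\mathbb E_se^{\epsilon_LT}\le C\epsilon_LL
$$
for every target. By (6), $\gamma_s\le CL$ and $\operatorname{Var}_sT\le CL/\epsilon_L\le CL^{2-\eta}$. Together with (S2) and $w_s\ge L/v$, this proves part (i) and completes the proof of Theorem 4. ∎
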